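\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{\top}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Bahadur Representation\\ for Generalized Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank regression with non-monotone scores has a loss that is neither convex nor smooth. Tu, Wu, Zhang and Zhou (2026) used a contiguity analysis to obtain a Bahadur representation, in growing dimension, for a stationary point of this loss. We give a short proof with no change of measure. Conditioning on the residuals lets us replace the ranks, inside a Chernoff bound, by a non-random function of each residual. What remains is a mean and variance calculation for one observation, followed by a union bound for the loss. The same lines treat continuous and discontinuous scores. The proof asks only that the noise have finite Fisher information, and for Lipschitz scores it reduces the remainder from $(p\log n)^{3/2}/n$ to $p\log(n/p)/n$.
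\end{abstract}

\section{Introduction}

Least squares is unreliable when the errors have heavy tails, and weighting the residuals by their ranks is a long-established remedy. Suppose that $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ observations with
\[
Y_i=X_i^{\tp}\beta^*+\epsilon_i ,
\]
where $X_i\in\R^p$ and $\epsilon_i$ are independent. Given scores $a_n(1),\dots,a_n(n)$, the dispersion function of \citet{jaeckel} is
\begin{equation}\label{eq:loss}
\cL(\beta)=\sum_{k=1}^n a_n(k)\,(Y-X^{\tp}\beta)_{(k)},
\end{equation}
where $(Y-X^{\tp}\beta)_{(k)}$ is the $k$-th smallest residual. It is convex for non-decreasing scores, but the efficient scores for a law such as the Cauchy are not monotone. \citet{tu} drop monotonicity and call the resulting method generalized rank regression (GRR). Their main result, Theorem~2, states that $\cL$ has a stationary point whose error is an average of independent vectors plus an explicitly bounded remainder. This paper gives a simpler proof of that theorem.

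For fixed $p$, the classical theory rests on the uniform asymptotic linearity of rank statistics \citep{jur69,jur71} and the resulting quadratic approximation of $\cL$ \citep{jaeckel}. Later treatments use convexity \citep{heiler} or weighted residual empirical processes \citep{koul}. Wilcoxon scores are special because they make the loss a $U$-statistic. For these scores, \citet{omelka} gives second-order expansions, \citet{wang} give rates in high dimensions, and \citet{chen} give expansions in growing dimension for the output of subgradient methods. For general scores and growing $p$, the only proof we know of is that of \citet{tu}, who describe it as a refined contiguity analysis. We have not seen their supplementary material, so our comparison of methods rests on that description. None of their results is used below.

There are two obstacles, and each can be removed by a short argument.
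\begin{enumerate}
\item[(a)] \emph{The ranks make the terms of the gradient dependent.} The contiguity approach deals with this at $\beta^*$, where the ranks are independent of the covariates, and then transfers the result to nearby $\beta$. We work directly at $\beta$. Given the residuals, the ranks are constants and the observations are still independent, so the moment generating function factorizes. We maximize each factor over the plausible values of its rank. This produces the moment generating function of an i.i.d.\ sum (Lemma~\ref{lem:ranks}).
\item[(b)] \emph{The gradient is discontinuous, and there is no convexity to make pointwise bounds uniform.} We do not prove uniform linearity of the gradient at all. We integrate the pointwise bound along segments and take a union bound for the loss, which is Lipschitz. One comparison of two values of the loss then gives existence, consistency and the expansion together.
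\end{enumerate}
The conditional independence in (a) is the basic fact about concomitants of order statistics \citep{bhat}. The final comparison in (b), between the estimator and the minimizer of an approximating quadratic, is a standard device; see \citet[proof of Theorem~5.23]{vdv}. We have not seen the maximization in (a) used for rank statistics before. It takes the place of likelihood ratios, H\'ajek projections and $U$-statistic expansions.

Section~\ref{sec:result} states the conditions and the theorem, Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:end} concludes.

We write $|\cdot|_2$ for the Euclidean norm, $\ind(\cdot)$ for an indicator, and $x_+=\max(x,0)$. The pair $(X,\epsilon)$ is a generic copy of $(X_i,\epsilon_i)$, and $f$ and $F$ are the density and distribution function of $\epsilon$. Positive constants $c,C,C_0,C_1,\dots$ depend only on the constants named in Conditions~\ref{c:x}--\ref{c:score}, which do not vary with $n$ or $p$. The value of $C$ may differ between occurrences.

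\section{The Bahadur Representation}\label{sec:result}

We work under three conditions.

\begin{condition}\label{c:x}
The vector $X$ is centered and sub-Gaussian: $\E\exp(v^{\tp}X)\le\exp(\kappa^2|v|_2^2/2)$ for all $v\in\R^p$. The eigenvalues of $\Sigma=\E XX^{\tp}$ lie in $[\rho,\rho^{-1}]$, where $\rho\in(0,1)$.
\end{condition}

\begin{condition}\label{c:f}
The density $f$ is absolutely continuous, and $\cI=\int_{\{f>0\}}(f')^2/f<\infty$.
\end{condition}

\begin{condition}\label{c:score}
The scores satisfy $\max_k|a_n(k)-\varphi(k/n)|\le C_a/n$ for a function $\varphi:[0,1]\to\R$ with
\[
\int_0^1\varphi=0,\qquad \int_0^1\varphi^2=1,\qquad |\varphi|\le C_\varphi,\qquad
c_H:=-\int\varphi\{F(x)\}f'(x)\dd x>0 .
\]
In addition, $\varphi$ is $C_L$-Lipschitz either
\begin{itemize}
\item[3a)] on all of $[0,1]$; or
\item[3b)] on each interval $(x_j,x_{j+1})$ of a partition $0=x_0<x_1<\dots<x_{K+1}=1$.
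\end{itemize}
\end{condition}

Conditions~\ref{c:x} and~\ref{c:score} are those of \citet{tu}. Condition~\ref{c:f} is weaker than theirs, which requires $f$ to be positive and bounded, $f'(\epsilon)/f(\epsilon)$ to be sub-exponential, and $(\log f)''$ to be bounded. As in their paper, $\beta$ is called stationary if the Clarke subdifferential of $\cL$ at $\beta$ contains zero.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c:x}--\ref{c:score} there are constants $c,C$ with the following property. Let $p\le cn$ and $q=p\log(n/p)$. With probability at least $1-Ce^{-q}\ge1-C/n$, the loss $\cL$ has a local minimizer $\widehat\beta$, which is therefore stationary, such that
\begin{equation}\label{eq:bahadur}
\widehat\beta-\beta^*=c_H^{-1}\Sigma^{-1}\frac1n\sum_{i=1}^n\varphi\{F(\epsilon_i)\}X_i+r_n,
\end{equation}
where
\begin{itemize}
\item[a)] $|r_n|_2\le Cq/n$ under Condition~3a);
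\item[b)] $|r_n|_2\le C(q/n)^{3/4}$ under Condition~3b).
\end{itemize}
If $|r_n|_2=o_{\PP}(n^{-1/2})$, then for all non-zero vectors $v_n\in\R^p$,
\begin{equation}\label{eq:clt}
\frac{\sqrt n}{\sigma_{v_n}}\,v_n^{\tp}(\widehat\beta-\beta^*)\xrightarrow{\rm d}\mathcal N(0,1),
\qquad \sigma_{v_n}^2=c_H^{-2}\,v_n^{\tp}\Sigma^{-1}v_n .
\end{equation}
\end{theorem}

The remainders in \citet[Theorem~2]{tu} are of order $(p\log n)^{3/2}/n$ in case a) and $(p\log n/n)^{3/4}+(p\log n)^{3/2}/n$ in case b). Both follow from Theorem~\ref{thm:main}, because $q\le p\log n$. In case a) we obtain \eqref{eq:clt} when $p\log n=o(n^{1/2})$, whereas the earlier bound requires $p\log n=o(n^{1/3})$.

\begin{remark}[The range of $p$]
\citet{tu} leave the range of $p$ implicit. Their bounds tend to zero only if $p\log n=o(n^{2/3})$, which is well inside our range $p\le cn$. Some restriction is necessary. Take $p=n$, standard Gaussian $X$, Wilcoxon scores $a_n(k)=\sqrt{12}\{k/(n+1)-1/2\}$, and Student $t_{1/2}$ noise. Then $\cL$ is a positive multiple of the sum of the absolute pairwise differences of the residuals. It is convex with minimum zero, so all residuals are equal at any stationary point $\widehat\beta$. Hence
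\[
\max_i\epsilon_i-\min_i\epsilon_i\le2\max_i|X_i|_2\,|\widehat\beta-\beta^*|_2 .
\]
The left side has order $n^2$ and $\max_i|X_i|_2=O_{\PP}(n^{1/2})$. Since the linear term in \eqref{eq:bahadur} is $O_{\PP}(1)$, the remainder has order at least $n^{3/2}$, far above $(p\log n)^{3/2}/n$.
\end{remark}

\section{A Two-Stage Proof}\label{sec:proof}

Besides Lyapunov's central limit theorem, we quote three standard facts.
\begin{itemize}
\item If $G_n$ is the empirical distribution function of $n$ independent draws from $G$, then $\PP(\sup|G_n-G|>h)\le2e^{-2nh^2}$. This is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart}.
\item For $t>0$, the unit ball and the unit sphere of $\R^p$ each contain a $t$-net with at most $(1+2/t)^p$ points \citep[Corollary~4.2.13]{vershynin}.
\item A local minimizer of a locally Lipschitz function is stationary \citep[Proposition~2.3.2]{clarke}.
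\end{itemize}

Set $\alpha=1$ under Condition~3a) and $\alpha=1/2$ under Condition~3b), and write
\[
\psi=\varphi\circ F,\qquad H=c_H\Sigma,\qquad W=\frac1n\sum_{i=1}^n\psi(\epsilon_i)X_i .
\]
At $\beta^*+\delta$ the residuals are $Z_i=\epsilon_i-X_i^{\tp}\delta$, with ranks $R_i=\#\{j:Z_j\le Z_i\}$. We compare the loss with a quadratic by putting
\[
Q(\delta)=\tfrac12\delta^{\tp}H\delta-W^{\tp}\delta,\qquad
D(\delta)=Q(\delta)-\tfrac1n\cL(\beta^*+\delta).
\]
The minimizer $\delta_0=H^{-1}W$ of $Q$ is the linear term in \eqref{eq:bahadur}. The function $D$ is continuous, and wherever the residuals are distinct its gradient equals
\[
\Delta(\delta):=\frac1n\sum_{i=1}^n\{a_n(R_i)-\psi(\epsilon_i)\}X_i+H\delta .
\]
Stage one bounds $\Delta$ at one point and in one direction. Stage two deduces the theorem.

\subsection{Stage one: the gradient at a fixed point}

Fix $\delta$ and $h\ge1/n$. Let $Z=\epsilon-X^{\tp}\delta$, let $G$ be its distribution function, and define
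\[
\cE=\Big\{\max_{i}|R_i/n-G(Z_i)|\le h\Big\}.
\]
Since $R_i/n=G_n(Z_i)$, the DKW inequality gives $\PP(\cE^c)\le2e^{-2nh^2}$.

\begin{lemma}[Removing the ranks]\label{lem:ranks}
Let $g_1,\dots,g_n$ be non-negative integrable functions of $(X,\epsilon)$. There is a non-random Borel map $k:\R\to\{1,\dots,n\}$ with $|k(z)/n-G(z)|\le h$ for all $z$, such that
\[
\E\Big[\ind(\cE)\prod_{i=1}^n g_{R_i}(X_i,\epsilon_i)\Big]\le\big\{\E\,g_{k(Z)}(X,\epsilon)\big\}^n .
\]
\end{lemma}

\begin{proof}
Let $M_j(z)$ be a non-negative Borel version of $\E\{g_j(X,\epsilon)\mid Z=z\}$. Let $k(z)$ be the smallest maximizer of $M_j(z)$ among those $j\in\{1,\dots,n\}$ with $|j/n-G(z)|\le h$. Such $j$ exist because $h\ge1/n$. Given $Z_1,\dots,Z_n$, the ranks and the event $\cE$ are determined, and the pairs $(X_i,\epsilon_i)$ are independent, the $i$-th having the law of $(X,\epsilon)$ given $Z=Z_i$. So the left side equals
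\[
\E\Big[\ind(\cE)\prod_{i=1}^n M_{R_i}(Z_i)\Big]\le\E\prod_{i=1}^n M_{k(Z_i)}(Z_i)=\big\{\E\,g_{k(Z)}(X,\epsilon)\big\}^n.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:point}
If $1/n\le h\le1$, $|\delta|_2\le h$ and $|v|_2=1$, then
\[
\E\big\{v^{\tp}\Delta(\delta)-C_0h^{1+\alpha}\big\}_+\le Ce^{-nh^2}.
\]
\end{proposition}

\begin{proof}
Put $\xi=v^{\tp}X$, $S=\delta^{\tp}X$ and $\lambda=h^{1-\alpha}\le1$. Both $\xi$ and $S/h$ are sub-Gaussian with parameter $\kappa$. Apply Lemma~\ref{lem:ranks} to $g_j=\exp[\lambda\{a_n(j)-\psi(\epsilon)\}\xi]$. With $b(z)=a_n\{k(z)\}$, which is bounded by $C_\varphi+C_a$, we get
\begin{equation}\label{eq:mgf}
\E\big[\ind(\cE)\,e^{\lambda n v^{\tp}\Delta(\delta)}\big]\le\big(e^{\lambda v^{\tp}H\delta}\,\E e^{\lambda T}\big)^n,
\qquad T=\{b(\epsilon-S)-\psi(\epsilon)\}\xi .
\end{equation}
It remains to study the single variable $T$.

\emph{The function $b$ is close to $\psi$.} Since $f'=0$ almost everywhere on $\{f=0\}$, the Cauchy--Schwarz inequality gives $\sup f\le\int|f'|\le\sqrt{\cI}$. As $G(z)=\E F(z+S)$, it follows that $|G(x-t)-F(x)|\le\sqrt{\cI}\,(|t|+\E|S|)$ for all real $x$ and $t$. Thus, for fixed $t$,
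\[
|k(\epsilon-t)/n-F(\epsilon)|\le d:=C(h+|t|).
\]
Under Condition~3a) this gives $|b(\epsilon-t)-\psi(\epsilon)|\le C_ah+C_Ld$. Under Condition~3b) the same bound holds unless the uniform variable $F(\epsilon)$ is within $d$ of some $x_j$, which has probability at most $2(K+2)d$. In that case $|b(\epsilon-t)-\psi(\epsilon)|$, being bounded, has first and hence second moment at most $C(h+|t|)$. So in both cases
\begin{equation}\label{eq:l2}
\E\{b(\epsilon-t)-\psi(\epsilon)\}^2\le C(h+|t|)^{2\alpha}\qquad\text{for all }t\in\R .
\end{equation}

\emph{The second moment of $T$.} Using $|T|\le C|\xi|$ and applying \eqref{eq:l2} conditionally on $X$,
\begin{equation}\label{eq:var}
\E\,T^2e^{|T|}\le C\,\E\big\{\xi^2e^{C|\xi|}(h+|S|)^{2\alpha}\big\}\le Ch^{2\alpha}.
\end{equation}

\emph{The mean of $T$.} Let $m(t)=\E\,b(\epsilon-t)=\int b(x)f(x+t)\dd x$. By Fubini's theorem and $c_H=-\int\psi f'$,
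\[
m(t)-m(0)+c_Ht=\int_0^t\!\int\{b(x-u)-\psi(x)\}f'(x)\dd x\dd u .
\]
By Cauchy--Schwarz and \eqref{eq:l2}, the inner integral is at most $C\sqrt{\cI}\,(h+|u|)^{\alpha}$ in absolute value. Now $\epsilon$ is independent of $X$, $\E\xi=0$, and $c_H\E(\xi S)=v^{\tp}H\delta$. Therefore
\begin{equation}\label{eq:mean}
\E T+v^{\tp}H\delta=\E\big[\xi\{m(S)-m(0)+c_HS\}\big]\le C\,\E\big\{|\xi S|(h+|S|)^{\alpha}\big\}\le Ch^{1+\alpha}.
\end{equation}

\emph{The Chernoff bound.} We have $e^y\le1+y+y^2e^{|y|}$ and $\lambda h^{1+\alpha}=\lambda^2h^{2\alpha}=h^2$. So \eqref{eq:var} and \eqref{eq:mean} give $\E e^{\lambda T}\le\exp(-\lambda v^{\tp}H\delta+C_1h^2)$, and the right side of \eqref{eq:mgf} is at most $e^{C_1nh^2}$. With $C_0=C_1+2$, Markov's inequality yields
\[
\PP\{v^{\tp}\Delta(\delta)>C_0h^{1+\alpha}\}\le e^{-2nh^2}+\PP(\cE^c)\le3e^{-2nh^2}.
\]
Finally $\E\{v^{\tp}\Delta(\delta)\}^2\le C$, because $a_n$ and $\psi$ are bounded. The proposition follows by Cauchy--Schwarz.
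\end{proof}

\subsection{Stage two: from the gradient to a local minimizer}

From now on let
\[
\gamma=p/n,\qquad A=\max\Big\{3,\frac{8\kappa C_\varphi}{\rho c_H}\Big\},\qquad h=A\sqrt{q/n},\qquad \B=\{\delta:|\delta|_2\le h\}.
\]
Since $h^2=A^2\gamma\log(1/\gamma)$ and $\gamma\le c$, we can make $h$ as small as we wish by the choice of $c$. We take $c\le1/5$ and small enough that $h\le1$. Then $1/n\le\gamma\le h^2$ and $\log n\le q\le n$.

\begin{proposition}\label{prop:unif}
With probability at least $1-Ce^{-q}$, we have $|\delta_0|_2\le h/2$ and
\begin{equation}\label{eq:incr}
D(y)-D(x)\le C_0h^{1+\alpha}|y-x|_2+C\gamma^2\qquad\text{for all }x,y\in\B .
\end{equation}
\end{proposition}

\begin{proof}
We begin with two routine bounds. For a unit vector $v$, Condition~\ref{c:x} and Chernoff's inequality (conditionally on the noise, for the first bound) give
\begin{gather*}
\PP\big(|v^{\tp}W|>2\kappa C_\varphi\sqrt{q/n}\,\big)\le2e^{-2q},\\
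\PP\Big(\frac1n\sum_{i=1}^n|v^{\tp}X_i|>\frac{\kappa^2}2+3\Big)\le(2e^{-3})^n\le e^{-2q}.
\end{gather*}
The maximum of a seminorm on the unit sphere is at most twice its maximum on a $1/2$-net, and there is such a net with at most $5^p\le e^q$ points. So with probability at least $1-3e^{-q}$,
\begin{equation}\label{eq:crude}
|W|_2\le4\kappa C_\varphi\sqrt{q/n}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|u^{\tp}X_i|\le(\kappa^2+6)|u|_2\quad\text{for all }u\in\R^p.
\end{equation}
On this event $|\delta_0|_2\le|W|_2/(\rho c_H)\le h/2$. Also $D$ is $C$-Lipschitz on $\B$, because the scores in \eqref{eq:loss} are bounded and sorting two vectors does not increase their $\ell_1$ distance.

Next fix distinct $x,y\in\B$ and put $v=(y-x)/|y-x|_2$. Almost surely the residuals at $x$ are distinct. Their differences are affine in $\delta$, so ties then occur at only finitely many points of the segment from $x$ to $y$. Hence
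\[
J(x,y):=D(y)-D(x)-C_0h^{1+\alpha}|y-x|_2=|y-x|_2\int_0^1\big[v^{\tp}\Delta\{x+t(y-x)\}-C_0h^{1+\alpha}\big]\dd t .
\]
Proposition~\ref{prop:point} and Tonelli's theorem give $\E J(x,y)_+\le Ce^{-nh^2}\le Ce^{-9q}$. Since $\gamma^{-1}\le e^q$, Markov's inequality gives $\PP\{J(x,y)>\gamma^2\}\le Ce^{-7q}$.

The ball $\B$ has a $\gamma^2$-net with at most $(3/\gamma^2)^p\le e^{3q}$ points. With probability at least $1-Ce^{-q}$, therefore, $J\le\gamma^2$ for all pairs of net points. On the event \eqref{eq:crude}, moving $x$ and $y$ to their nearest net points changes $J(x,y)$ by at most $C\gamma^2$. This proves \eqref{eq:incr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\widehat\delta$ minimize the continuous function $\cL(\beta^*+\cdot)$ over $\B$, with ties broken lexicographically. Put $\widehat\beta=\beta^*+\widehat\delta$, so that $r_n=\widehat\delta-\delta_0$. On the event of Proposition~\ref{prop:unif} we have $\delta_0\in\B$, and so $\cL(\beta^*+\widehat\delta)\le\cL(\beta^*+\delta_0)$. Consequently
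\[
\frac{\rho c_H}2|r_n|_2^2\le Q(\widehat\delta)-Q(\delta_0)\le D(\widehat\delta)-D(\delta_0)\le C_0h^{1+\alpha}|r_n|_2+C\gamma^2 .
\]
As $\gamma\le h^2\le h^{1+\alpha}$, this gives $|r_n|_2\le C_2h^{1+\alpha}$, which is a) for $\alpha=1$ and b) for $\alpha=1/2$. The constant $C_2$ does not depend on $c$, so we may decrease $c$ until $C_2h^\alpha<1/2$. Then $|\widehat\delta|_2\le|\delta_0|_2+|r_n|_2<h$. Thus $\widehat\delta$ is interior to $\B$, and $\widehat\beta$ is a local minimizer of the Lipschitz function $\cL$.

For \eqref{eq:clt}, put $u_n=\Sigma^{-1}v_n/(v_n^{\tp}\Sigma^{-1}v_n)^{1/2}$, so that $u_n^{\tp}\Sigma u_n=1$ and $|u_n|_2\le\rho^{-1/2}$. By \eqref{eq:bahadur},
\[
\frac{\sqrt n}{\sigma_{v_n}}v_n^{\tp}(\widehat\beta-\beta^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\epsilon_i)\,u_n^{\tp}X_i+\frac{\sqrt n}{\sigma_{v_n}}v_n^{\tp}r_n .
\]
The summands are i.i.d.\ with mean zero, variance one and third absolute moment at most $C$, so Lyapunov's theorem applies. The last term is at most $c_H\rho^{-1/2}\sqrt n\,|r_n|_2=o_{\PP}(1)$ in absolute value.
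\end{proof}

\section{Concluding Remarks}\label{sec:end}

The regularity of the score function enters the proof only through \eqref{eq:l2}, and the exponent $\alpha$ there accounts for the difference between the two remainder rates. The regularity of the noise enters only through Cauchy--Schwarz with the Fisher information. Since no likelihood ratio is formed, the density may vanish. The theorem therefore covers Gamma and Beta errors whose shape parameters exceed two; \citet{tu} leave these families open because contiguity may fail for them. Like their theorem, Theorem~\ref{thm:main} concerns bounded scores and one stationary point near $\beta^*$, and makes no claim about the other stationary points of a non-convex loss.

\end{document}
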